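# Hilbert's Elimination of Quantifiers is Optimal for Choice Committed within Scopes: An Exact Doubly Exponential Lower Bound without Equality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eliminating $n$ nested quantifiers with Hilbert's $\varepsilon$ yields nesting depth $2^n-1$ and doubly exponentially many binders: 1805 for $n=4$, as computed by Wirth. We ask whether an equivalent quantifier-free formula can be smaller. We work without equality and function symbols. Choice is committed within scopes: two occurrences of an $\varepsilon$-term can be tied to the same choice only if their free atoms belong to the same binders. This is the commitment that the standard elimination uses.

In this setting, for $n$ quantifiers of the same kind, the standard elimination is exactly optimal in the number of binders, in nesting depth, and in the number of distinct $\varepsilon$-terms. For an arbitrary prefix, the bounds for $\lceil n/2\rceil$ quantifiers hold. The lower bounds carry over to Hilbert's own calculus for formulas whose $\varepsilon$-terms choose from first-order definable sets. Without that restriction, an example with 39 instead of 41 binders shows that exact optimality fails. Choice-conditions applied to terms achieve polynomial size.

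# 1 Overview

## 1.1 The Question

The equivalences

$$\exists x.\,A\ \Leftrightarrow\ A\{x\mapsto\varepsilon x.\,A\},\qquad \forall x.\,A\ \Leftrightarrow\ A\{x\mapsto\varepsilon x.\,\neg A\}$$

of [Hilbert & Bernays, 1939] remove all quantifiers from a formula. Example 4.6 of [Wirth, 2024] applies them to four nested quantifiers. The result has 1805 binders, depth 15, and 15 terms that each require a commitment to their choice. This growth is a main argument there for replacing $\varepsilon$-terms with choice-conditioned variables.

That computation concerns one procedure. Another might use propositional connectives inside the $\varepsilon$-terms, search for several witnesses in parallel, or avoid substituting large terms into large formulas. We prove a lower bound that covers all such procedures, provided that they use no equality and rely only on commitment within scopes.

## 1.2 What Is New

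For $n$ quantifiers of the same kind, under these two restrictions, the exact minima are as follows (Corollary 2.5).

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| binders | 1 | 5 | 41 | 1805 | 3263441 |
| nesting depth | 1 | 3 | 7 | 15 | 31 |
| distinct $\varepsilon$-terms | 1 | 3 | 7 | 15 | 31 |

Each column is a consequence of one inequality between polynomials (Theorem 2.4). We know of no published lower bound of this kind. Related work is discussed in § A.

## 1.3 Organization

We introduce scoped commitment and state the main theorem in § 2. The example in § 3 shows that the restriction on commitment matters. The syntax and semantics needed for the proof are presented in §§ 4 and 5. In § 6 we turn to Hilbert's calculus and to general choice-conditions, and we conclude in § 7. The high-level proof of the main theorem is in § 5.4. The other proofs follow the references.

# 2 Introduction to Scoped Commitment

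## 2.1 Formulas and Valuations

Our signature consists of one $n$-ary predicate symbol $\mathsf P$, and we fix a sentence

$$\varphi\ =\ Q_1x_1.\ \ldots\ Q_nx_n.\ \mathsf P(x_1,\ldots,x_n),\qquad Q_j\in\{\exists,\forall\}.$$

Following [Wirth, 2024], we call bindable symbols *atoms*. A *term* is an atom or an $\varepsilon$-term $\varepsilon x.\,A$, whose *scope* $A$ is a formula. *Formulas* are built from $\mathsf{true}$, $\mathsf{false}$, and *prime formulas* $\mathsf P(t_1,\ldots,t_n)$ with arbitrary propositional connectives. They contain no quantifiers.

**Definition 2.1 (Rectified Formula, Compatible Valuation)**
A closed formula $\psi$ is *rectified* if any two $\varepsilon$-terms in it that bind the same atom are identical.

A *valuation* for $\psi$, in a structure with universe $D$, assigns a function $f_e:D^l\to D$ to each $\varepsilon$-term $e$ of $\psi$, where $l$ is the number of free atoms of $e$. The value of $e$ is $f_e$ applied to the values of these atoms.

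The valuation is *compatible* if, for each $e$ and all values of its free atoms, the value of $e$ satisfies the scope of $e$ whenever some object does.

This is the semantics obtained by replacing each $\varepsilon$-term with a choice-conditioned variable as in [Wirth, 2024, § 4.11], where identical terms share their variable.

Every closed formula can be rectified by renaming bound atoms, and the renaming decides which occurrences are committed to each other. Copies of a closed term can always be committed. So can copies of an open term whose free atoms belong to the same binders. There is no commitment, however, between $\varepsilon y.\,A(x,y)$ and its instance $\varepsilon y.\,A(t,y)$. We call this regime *scoped commitment*.

## 2.2 The Standard Elimination

**Definition 2.2 (Profile)**
The *depth* of an occurrence of an $\varepsilon$-binder is the number of $\varepsilon$-terms containing it, its own included. The *profile* of $\psi$ is the polynomial

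$$\operatorname{prof}_\psi(q)\ =\ q+\sum_{o}q^{\,1+\operatorname{depth}(o)},$$

where $o$ ranges over the occurrences of binders in $\psi$. Moreover, we set

$$g_0(q)=q,\qquad g_{m+1}(q)=g_m(q)\,\bigl(g_m(q)+1\bigr).$$

The polynomial $g_m$ has degree $2^m$. Its values at 1 are $1,2,6,42,1806,\ldots$, each one less than a member of Sylvester's sequence. For $m\ge1$ we have $g_m(1)\ge2^{2^{m-1}}$.

Let $\neg_j$ stand for $\neg$ if $Q_j=\forall$, and for nothing otherwise. Set $T(t_1,\ldots,t_n)=\mathsf P(t_1,\ldots,t_n)$, and for $j<n$ set

$$T(t_1,\ldots,t_j)\ =\ T\bigl(t_1,\ldots,t_j,\ \varepsilon x.\,\neg_{j+1}T(t_1,\ldots,t_j,x)\bigr),$$

taking a new atom $x$ at each step. The *standard elimination* of $\varphi$ is $T()$.

**Lemma 2.3 (Upper Bound)**
*The standard elimination is rectified and is equivalent to $\varphi$ under every compatible valuation. It has $2^n-1$ distinct $\varepsilon$-terms, and its profile is $g_n$.*

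## 2.3 The Main Theorem

**Theorem 2.4 (Lower Bound)**
*Let $\psi$ be a rectified formula. Assume one of the following.*

*(a) $\varphi$ has $k$ existential quantifiers, and it holds in exactly those finite structures in which $\psi$ is true under all compatible valuations.*

*(b) $\varphi$ has $k$ universal quantifiers, and it holds in exactly those finite structures in which $\psi$ is true under some compatible valuation.*

*Then $\operatorname{prof}_\psi(q)\ge g_k(q)$ for every integer $q\ge1$.*

Item (b) is the existential notion of validity of [Wirth, 2024, Definition 7.7].

Setting $q=1$ bounds the number of binders. Letting $q$ grow bounds the degree of the profile, and hence the depth. Nested terms are distinct. So we get:

**Corollary 2.5 (Optimality)**
*Let the rectified formula $\psi$ be equivalent to $\varphi$ under all compatible valuations in all finite structures. Let $k$ be the larger of the numbers of existential and of universal quantifiers of $\varphi$. Then $\psi$ has*

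- *at least $g_k(1)-1$ binders,*
- *nesting depth at least $2^k-1$, and*
- *at least $2^k-1$ distinct $\varepsilon$-terms.*

*If all quantifiers are of the same kind, the standard elimination attains all three bounds.*

# 3 Example: Commitment across Scopes

In Hilbert's calculus, the $\varepsilon$-formula $A\{x\mapsto t\}\Rightarrow A\{x\mapsto\varepsilon x.\,A\}$ substitutes into subordinate terms. It thereby ties such terms to their instances. This extra commitment can be exploited.

**Example 3.1 (39 instead of 41)** Renaming bound atoms where necessary, set

$$\begin{aligned}
u(y)&=\varepsilon z.\,\mathsf P(\varepsilon x.\,\mathsf P(x,y,z),\,y,\,z), &\qquad c(x)&=\varepsilon y.\,\mathsf P(x,y,u(y)),\\
R(x)&=\mathsf P\bigl(x,\,c(x),\,\varepsilon z.\,\mathsf P(x,c(x),z)\bigr), & a&=\varepsilon x.\,R(x).
\end{aligned}$$

Assume $\mathsf P(x_0,y_0,z_0)$. Two applications of the $\varepsilon$-formula give $\mathsf P(x_1,y_0,u(y_0))$, where $x_1=\varepsilon x.\,\mathsf P(x,y_0,u(y_0))$. Three more give, in turn, $\mathsf P(x_1,c(x_1),u(c(x_1)))$, then $R(x_1)$, and then $R(a)$.

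Conversely, $R(a)$ is an instance of $\mathsf P$. So $R(a)$ is provably equivalent to $\exists x.\,\exists y.\,\exists z.\,\mathsf P(x,y,z)$.

The formula $R(x)$ has 7 binders and 4 occurrences of $x$. Hence $R(a)$ has $7+4\cdot8=39$ binders.

The construction also works with an additional argument of $\mathsf P$, which then occurs once in each of the 40 prime formulas. Eliminating a fourth existential quantifier in the usual way gives $40\cdot41-1=1639$ binders instead of 1805.

The last step of this derivation needs the choice of $c(a)$ to follow the choice of $c(x)$ inside $a$. Scoped commitment does not provide this link.

# 4 Formal Presentation of Our Syntax

## 4.1 Programs

It is convenient to give a name to each committed choice.

**Definition 4.1 (Program)**
A *test* is a propositional combination of prime formulas whose arguments are *names*. A *program* is either a test or has the form

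$$y:=\varepsilon x.\,B_1;\ B_2$$

with names $x,y$ and programs $B_1,B_2$. Here $x$ is bound in the *body* $B_1$, and the *assigned* name $y$ is bound in the *rest* $B_2$.

We require that $y$ is free in $B_2$, and that no name is bound twice or is both bound and free. We write $\operatorname{par}(y)$ for the set of free names of $B_1$ other than $x$.

Let $\psi$ be rectified. We use its atoms and its $\varepsilon$-terms as names.

If an $\varepsilon$-term $t$ has free atoms, then the $\varepsilon$-terms binding them contain every occurrence of $t$, so they are nested. The smallest of them is the *owner* of $t$. Closed $\varepsilon$-terms are owned by $\psi$.

The *program of* an $\varepsilon$-term $e$ first assigns the terms owned by $e$, with subterms before superterms. The body of each of these assignments is the program of the assigned term. The final test is the scope of $e$, with its maximal terms read as names. The program of $\psi$ is defined in the same way, with $\psi$ as its final test.

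**Lemma 4.2**
*The program of $\psi$ satisfies Definition 4.1 and has no free names. Every name in $\operatorname{par}(e)$ is either an atom free in $e$, or a proper subterm of $e$ whose free atoms are all free in $e$.*

## 4.2 Weights

From now on we fix an integer $q\ge1$ and write $g_m$ for $g_m(q)$.

**Definition 4.3 (Weight)**
Let $u$ be a name that is not bound in the program under consideration. For a test $\beta$, set $\operatorname{occ}_u(\beta)=q$ if $u$ occurs in $\beta$, and $\operatorname{occ}_u(\beta)=0$ otherwise. Further, set

$$\operatorname{occ}_u(y:=\varepsilon x.\,B_1;\,B_2)\ =\ \operatorname{occ}_u(B_2)+\operatorname{occ}_y(B_2)\cdot\operatorname{occ}_u(B_1).$$

For a set $H$ of names, $\operatorname{occ}_H$ is the sum of $\operatorname{occ}_u$ over $u\in H$.

Thus $\operatorname{occ}_u(B)$ is an integer, which is at least $q$ if $u$ is free in $B$ and is 0 otherwise.

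**Lemma 4.4**
*Let $B$ arise from the program of $\psi$ by adding a new name $p$ as an argument to every prime formula. Then $\operatorname{occ}_p(B)\le\operatorname{prof}_\psi(q)$.*

# 5 Formal Presentation of Our Semantics

Fix a program whose prime formulas have the form $\mathsf F(u_0,\ldots,u_k)$. They may have further *idle* arguments, which count as occurrences but do not affect truth values. We construct a finite structure and a way of choosing for which a name of small weight cannot be told from a default object.

## 5.1 The Structure

For the assigned names $y$, choose pairwise disjoint sets $K_y$ of $|\operatorname{par}(y)|+1$ *constants*, none of which is 0. For a subprogram $B$, let $K(B)$ be the union of the $K_y$ over all $y$ assigned anywhere in $B$. If $y$ has the body $B_1$, set $K_y^+=K_y\cup K(B_1)$. Let $V$ consist of 0 and all constants.

Let $I=\{0,\ldots,k\}$. A *vertex of type* $i\in I$ is a function

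$$v:\{X\subseteq I\mid i\in X\}\to V.$$

The universe $D$ consists of all vertices and a default object $d$.

Write $v\sim_Xw$ if $v$ and $w$ are vertices with types in $X$, and $v(Y)=w(Y)$ for all $Y\supseteq X$. This relation is symmetric and transitive. For $X\subseteq X'$, the relation $\sim_X$ implies $\sim_{X'}$.

We let $\mathsf F(v_0,\ldots,v_k)$ hold iff each $v_i$ is a vertex of type $i$ and $v_i\sim_{\{i,j\}}v_j$ for all $i,j$. So every set of types has a coordinate of its own on which its vertices must agree.

For $K\subseteq V$, a *$K$-symmetry* is a permutation of $D$ that fixes $d$, preserves types, and preserves in both directions each relation $\sim_X$ and each property "$v(X)=c$" with $c\in K$. Every $K$-symmetry preserves $\mathsf F$.

## 5.2 The Choices

A *state* $\eta$ gives each of finitely many names $u$ a pair, consisting of an object $\eta(u)\in D$ and an integer *rank*. If the greatest rank in $\eta$ is positive, then $\eta^{\downarrow}$ is obtained by replacing all pairs of that rank with $(d,0)$. Symmetries act on the objects of a state and leave the ranks unchanged.

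Number the assigned names $y_1,\ldots,y_N$ in the order in which their assignments begin in the program text, and set $\delta_{y_j}=2^{N-j}$.

**Definition 5.1 (Canonical Object)**
An object $v$ is *canonical* for $y$ in $\eta$ if $v=d$, or if for every $X$ in the domain of $v$,

$$v(X)\in K_y^+\qquad\text{or}\qquad v\sim_X\eta(u)\ \text{ for some }u\in\operatorname{par}(y).$$

A *recipe* specifies a type and, for each $X$ containing that type, such a constant or such a name $u$. In a given state, a recipe describes at most one vertex.

Fix a linear order of the recipes for $y$. The *first* canonical element of a set is $d$ if the set contains $d$. Otherwise it is the element described by the least recipe that describes any element of the set.

**Definition 5.2 (Run, Choice)**
For a test $\beta$, let $\operatorname{run}(\beta,\eta)$ be its truth value. For $B=(y:=\varepsilon x.\,B_1;\,B_2)$ set

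$$\operatorname{run}(B,\eta)=\operatorname{run}\bigl(B_2,\ \eta[y\mapsto\operatorname{ch}_y(\eta)]\bigr),$$

$$W_y(\eta)=\{v\in D\mid\operatorname{run}(B_1,\eta[x\mapsto(v,0)])\text{ is true}\}.$$

To obtain the pair $\operatorname{ch}_y(\eta)$, first restrict $\eta$ to $\operatorname{par}(y)$. Then use the first rule that applies.

**(S1)** If $W_y(\eta)=\emptyset$, return $(d,0)$.

**(S2)** If $\eta$ has a positive rank and the object of $\operatorname{ch}_y(\eta^\downarrow)$ lies in $W_y(\eta)$, return $\operatorname{ch}_y(\eta^\downarrow)$.

**(S3)** Return the first canonical element $v$ of $W_y(\eta)$. Its rank is 0 if $\eta$ has no positive rank. Otherwise, let $\lambda$ be the greatest rank and $H$ the set of names of rank $\lambda$. The rank of $v$ is then

- $\lambda$, if $v$ is a vertex of the same type as $\eta(h)$ for some $h\in H$;
- otherwise $\lambda+\delta_y$, if $\operatorname{occ}_y(B_2)<\operatorname{occ}_H(B_1)$;
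- otherwise $\lambda-\delta_y$.

The recursion in (S2) terminates because the number of distinct positive ranks decreases. The idea is that a choice ignores the names of highest rank whenever it can.

**Lemma 5.3 (Symmetry)**
*A non-empty $W_y(\eta)$ has a canonical element. Moreover, $\operatorname{run}(B,\gamma\eta)=\operatorname{run}(B,\eta)$ for every $K(B)$-symmetry $\gamma$.*

By induction along (S2), the choices have the following properties.

**(C1)** The object of $\operatorname{ch}_y(\eta)$ is canonical in $\eta$. It lies in $W_y(\eta)$ unless that set is empty.

**(C2)** If $\mu\ge0$ bounds all ranks of $\eta$, then the returned rank is at most $\mu+\delta_y$. If all ranks of $\eta$ are multiples of $\delta_y$, then so is the returned rank.

## 5.3 The Main Lemma

**Definition 5.4 (Hidden State)**
Let $i\in X\subseteq I$. Let $\eta$ be defined on the free names of $B$ and on no name bound in $B$. Let its greatest rank $\lambda$ be positive, and let $H$ be the set of names of rank $\lambda$. Then $\eta$ is *$(i,X)$-hidden for $B$* if the following hold.

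**(H1)** For $h\in H$, the object $\eta(h)$ is a vertex of type $i$, and $\eta(h)(Y)\notin K(B)$ whenever $i\in Y\subseteq X$.

**(H2)** There are no $u\notin H$ and $h\in H$ with $\eta(u)\sim_X\eta(h)$.

**(H3)** All ranks of $\eta$ are multiples of $2\delta_y$, for every $y$ assigned in $B$.

**Lemma 5.5 (Main Lemma)**
*Let $\eta$ be $(i,X)$-hidden for $B$, where $|X|=m+1$. Let $H$ be its set of names of greatest rank. If $\operatorname{occ}_H(B)<g_m$, then*

$$\operatorname{run}(B,\eta)=\operatorname{run}(B,\eta^\downarrow).$$

The squaring in $g_m=g_{m-1}^2+g_{m-1}$ arises as follows. To be forced to a neighbor of a hidden vertex, a choice must contain that vertex with weight at least $g_{m-1}$. The neighbor is then hidden itself. To make use of it, the rest of the program must contain the neighbor and the original vertex, each with weight at least $g_{m-1}$.

## 5.4 High-Level Proof of Theorem 2.4

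The case $k=0$ is trivial, so let $k\ge1$. Let $j_1<\dots<j_k$ be the positions of the existential quantifiers in case (a), and of the universal ones in case (b). Let $\pm$ stand for nothing in case (a) and for $\neg$ in case (b).

In the program of $\psi$, replace each $\mathsf P(u_1,\ldots,u_n)$ with $\pm\mathsf F(p,u_{j_1},\ldots,u_{j_k})$, keeping the other arguments as idle ones. Call the result $B$.

Let $o_i$ be the vertex of type $i$ whose coordinates are all 0. Let $\mathcal S$ be the finite structure on $D$ in which $\mathsf P(v_1,\ldots,v_n)$ means $\pm\mathsf F(o_0,v_{j_1},\ldots,v_{j_k})$. Since $\mathsf F(o_0,\ldots,o_k)$ holds, $\varphi$ is true in $\mathcal S$ in case (a) and false in case (b).

Let $\eta_0$ be the state $\{p\mapsto(o_0,2^N)\}$.

*Claim: There is a compatible valuation in $\mathcal S$ under which $\psi$ has the truth value $\operatorname{run}(B,\eta_0)$.*

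*Proof of the Claim:* For each $\varepsilon$-term $e$ and each assignment $\alpha$ of objects to its free atoms, we define a pair $[e]_\alpha$ by recursion on $e$. Let $\eta_\alpha$ extend $\eta_0$ by giving $(\alpha(v),0)$ to the atoms $v\in\operatorname{par}(e)$ and $[t]_\alpha$ to the $\varepsilon$-terms $t\in\operatorname{par}(e)$. This is possible by Lemma 4.2. Set $[e]_\alpha=\operatorname{ch}_e(\eta_\alpha)$, and let $f_e(\alpha)$ be the object of this pair.

Let $e$ bind $x$. A run of the body of $e$ from $\eta_\alpha[x\mapsto(v,0)]$ gives each term $t$ owned by $e$ the pair $[t]_{\alpha[x\mapsto v]}$. It therefore ends with the truth value of the scope of $e$ under $f$.

So $W_e(\eta_\alpha)$ is the set of objects satisfying that scope, and $f$ is compatible by (C1). The same reasoning at the top level gives the truth value of $\psi$. Q.e.d. (Claim)

Now suppose that $\operatorname{prof}_\psi(q)<g_k$. The state $\eta_0$ is $(0,I)$-hidden for $B$. So Lemmas 4.4 and 5.5 give

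$$\operatorname{run}(B,\eta_0)=\operatorname{run}(B,\{p\mapsto(d,0)\}).$$

On the right-hand side, every $\mathsf F$-formula is false.

In case (a), the left-hand side is true by the Claim and the assumption on $\psi$. Hence $\psi$ is true under every valuation when $\mathsf P$ is empty. But then $\varphi$ is false, a contradiction.

In case (b), the left-hand side is false. Hence $\psi$ is false under every valuation when $\mathsf P$ holds everywhere. But then $\varphi$ is true, again a contradiction. **Q.e.d. (Theorem 2.4)**

# 6 Beyond Scoped Commitment

## 6.1 Hilbert's Calculus

A *parameter* of an $\varepsilon$-term $e$ is a maximal occurrence of a proper subterm none of whose free atoms is bound within $e$. Replacing the parameters with pairwise distinct atoms gives the *matrix* of $e$, which we consider up to renaming.

A *Hilbert valuation* assigns to each matrix a function of these atoms that returns an object satisfying the scope whenever there is one. The value of $e$ is this function applied to the values of the parameters. This is the intensional semantics of [Zach, 2017, § 3.3]. Everything derivable from the $\varepsilon$-formula in the predicate calculus is true under all Hilbert valuations.

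**Definition 6.1 (Transparent Formula)**
For an $\varepsilon$-term $\varepsilon x.\,A$, let $A^\circ$ arise from $A$ by replacing the parameters with new atoms. Two parameters receive the same atom iff they are equal up to renaming of bound atoms.

A formula is *transparent* if, for each of its $\varepsilon$-terms, $A^\circ$ is equivalent under all Hilbert valuations to an $\varepsilon$-free first-order formula without equality.

The standard elimination is transparent: each of its formulas $A^\circ$ is the standard elimination of a subformula of $\varphi$, possibly negated.

**Theorem 6.2**
*Let $\psi$ be closed, transparent, and equivalent to $\varphi$ under all Hilbert valuations. Then $\psi$ obeys the bounds of Corollary 2.5 on the number of binders and on the nesting depth.*

## 6.2 Choice-Conditions Applied to Terms

By Corollary 2.5, sharing identical terms within scopes still leaves exponentially many variables. The framework of [Wirth, 2024] also allows a choice-conditioned variable to be applied to terms. The first representation in its Example 4.11 does so, but has terms of exponential length. This can be avoided.

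For $0\le i<j\le n$, take an $i$-ary variable $z_{i,j}$. For a tuple $\bar t$ of length $i$, set

$$R_i(\bar t)=\mathsf P\bigl(\bar t,\,z_{i,i+1}(\bar t),\ldots,z_{i,n}(\bar t)\bigr).$$

Give $z_{i,j}$ the choice-condition

$$\lambda\bar v.\ \varepsilon x.\ \neg_jR_j\bigl(\bar v,\,z_{i,i+1}(\bar v),\ldots,z_{i,j-1}(\bar v),\,x\bigr).$$

**Lemma 6.3**
*These $n(n+1)/2$ choice-conditions have acyclic dependencies and $O(n^5)$ symbols in total. Under every valuation satisfying them, $R_0()$ is equivalent to $\varphi$.*

# 7 Conclusion

Without equality, and for $n$ quantifiers of the same kind, we have located the cost of quantifier elimination.

- In-line terms with scoped commitment need exactly $g_n(1)-1$ binders.
- Sharing these terms leaves exactly $2^n-1$ of them.
- Applying choice-conditioned variables to terms gives polynomial size.

Thus the application of variables to terms is an essential advantage of choice-conditions over scoped in-line terms.

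Our bounds have three limits. First, for mixed prefixes they are doubly exponential but do not match the upper bound. In particular, the number 1805 is shown to be optimal for $\forall\forall\forall\forall$ and $\exists\exists\exists\exists$, but not for $\exists\forall\exists\forall$. Second, we prove no lower bound for non-transparent formulas in Hilbert's calculus, where Example 3.1 shows that the exact numbers change. Third, we claim nothing for languages with equality or function symbols. With projections for tuples, quantifiers of the same kind can be eliminated in one step, as noted in [Wirth, 2024, § 4.7].

# A The Size of $\varepsilon$-Formulas in the Literature

The closest earlier work is [Wirth, 2024, §§ 4.7 and 4.11]. It supplies the measurements of the standard elimination, the list of its commitments, and the semantics of choice-conditions. By [Wirth, 2016], all orders of rewriting lead to the same normal form. [Mathias, 2002] counts the symbols produced by the analogous definitions in Bourbaki's system. These works concern the output of one fixed translation.

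The lower bounds of [Moser & Zach, 2006] and the speed-ups of [Baaz & Lolić, 2024] concern Herbrand disjunctions and proofs, not equivalent formulas. [Blass & Gurevich, 2000] study the expressive power of fixed and of independent choice. Scoped commitment lies between these two.

Two ingredients of our proof have well-known relatives. The symmetries of § 5.1 are of the kind studied as generalized wreath products in [Bailey &al., 1983]. The ranks and the operation $\eta^\downarrow$ resemble security levels and purging in the theory of noninterference [Goguen & Meseguer, 1982].

# Proofs

### Proof of Lemma 2.3

The recursion makes $2^n-1$ steps. Each step creates one $\varepsilon$-term with an atom of its own, and this term is afterwards only copied. So the result is rectified and has $2^n-1$ distinct $\varepsilon$-terms.

By compatibility and downward induction on $j$, the formula $T(t_1,\ldots,t_j)$ is equivalent to

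$$Q_{j+1}x_{j+1}.\ \ldots\ Q_nx_n.\ \mathsf P(t_1,\ldots,t_j,x_{j+1},\ldots,x_n).$$

Give a prime formula under $r$ binders the weight $q^{r+1}$. Each scope consists of one prime formula, possibly negated. So the profile is the total weight of the prime formulas.

For distinct atoms $\bar v$, every prime formula of $T(\bar v)$ has each of these atoms exactly once as an argument. Up to the names of bound atoms, $T(\bar v)$ results from $T(\bar v,x)$ by substituting $\varepsilon x.\,\neg_{j+1}T(\bar v,x)$ for $x$, where $j$ is the length of $\bar v$. This turns the total weight $w$ into $w+w^2$. Starting from $q$, we reach $g_n$. **Q.e.d. (Lemma 2.3)**

### Proof of Lemma 4.2

Every free atom of an $\varepsilon$-term is bound by its owner or is free in its owner. Hence it is bound by an iterated owner.

Let $t$ be an argument in the final test of $e$. Each free atom of $t$ is bound by $e$ or by an iterated owner of $e$. So $t$ is an atom bound by one of these terms, or an $\varepsilon$-term owned by one of them or by $\psi$.

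If $t$ is owned by $e$, it is assigned before the test. Otherwise, suppose that $t$ is owned by an iterated owner $e'$ of $e$, possibly $\psi$. Let $e''$ be the term owned by $e'$ whose program contains that of $e$. Then $t$ is a proper subterm of $e''$, so it is assigned before $e''$. The arguments in the final test of $\psi$ are closed and are assigned before that test.

Thus no name is free. Every $\varepsilon$-term is an argument in some test, so it is free in the rest following its assignment. No name is bound twice, because $\psi$ is rectified and owners are unique.

Finally, let $t\in\operatorname{par}(e)$. Then $t$ is an argument in the test of $e$ or of a term iteratively owned by $e$. So it occurs in $e$. Suppose that a free atom of $t$ were not free in $e$. That atom would be bound by $e$ or by a term iteratively owned by $e$. Then $t$ would be the atom bound by $e$, or would be bound within the program of $e$. Both contradict $t\in\operatorname{par}(e)$. **Q.e.d. (Lemma 4.2)**

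### Proof of Lemma 4.4

By induction on $B$, the weight $\operatorname{occ}_u(B)$ is the sum of $q^r$ over all sequences $u_1,\ldots,u_r$ with the following properties:

- $u_1$ occurs in the final test of $B$, and $u_r=u$;
- for $j<r$, the name $u_j$ is assigned in $B$, and $u_{j+1}$ occurs in the final test of its body.

Indeed, for a program $y:=\varepsilon x.\,B_1;\,B_2$, the two summands of Definition 4.3 count the sequences avoiding $y$ and those passing through $y$.

Now let $u=p$. A sequence with $r=1$ contributes $q$. For $r>1$, follow $u_1,\ldots,u_{r-1}$ into $\psi$, taking the leftmost occurrence as a maximal term at each step. This leads to a binder of depth $r-1$. Different sequences lead to different occurrences. **Q.e.d. (Lemma 4.4)**

### Proof of Lemma 5.3

We use induction on $B$. Tests are invariant under symmetries. Let $B=(y:=\varepsilon x.\,B_1;\,B_2)$. By the induction hypothesis,

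$$W_y(\gamma\eta)=\gamma W_y(\eta)\quad\text{for every }K(B_1)\text{-symmetry }\gamma.\tag{1}$$

Let $v\in W_y(\eta)$ be a vertex that violates the condition of Definition 5.1 at some set $X$. Then $v(X)\notin K_y^+$. Choose $c\in K_y$ different from $\eta(u)(X)$ for all $u\in\operatorname{par}(y)$ for which this value is defined.

Consider the vertices $w$ with type in $X$ and with $w(Y)=v(Y)$ for all $Y\supsetneq X$. Let $\gamma$ exchange the values $v(X)$ and $c$ in coordinate $X$ of these vertices, and change nothing else. This is an involution.

The map $\gamma$ preserves each $\sim_{X'}$. If $X'\subseteq X$, then two related vertices agree on $X$ and its supersets, so they are changed alike. If $X'\not\subseteq X$, then the relation does not inspect coordinate $X$. Neither exchanged value lies in $K(B_1)$. So $\gamma$ is a $K(B_1)$-symmetry.

Moreover, $\gamma$ fixes $\eta(u)$ for every $u\in\operatorname{par}(y)$. For if $\eta(u)$ is one of the vertices $w$, then $\eta(u)(X)\ne c$ by the choice of $c$, and $\eta(u)(X)\ne v(X)$ because $v\not\sim_X\eta(u)$.

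By (1), we get $\gamma v\in W_y(\eta)$. This vertex satisfies the condition at $X$, and at every set at which $v$ satisfied it. Repeating the step yields a canonical element.

Now let $\gamma$ be a $K(B)$-symmetry. It maps the vertex described by a recipe in $\eta$ to the vertex described by that recipe in $\gamma\eta$. It commutes with $\downarrow$ and preserves types. By (1) and induction along (S2), the pair $\operatorname{ch}_y(\gamma\eta)$ is the image of $\operatorname{ch}_y(\eta)$ under $\gamma$. The induction hypothesis for $B_2$ completes the proof. **Q.e.d. (Lemma 5.3)**

### Proof of Lemma 5.5

We use induction on $B$, for all $i$, $X$, and $\eta$ simultaneously. Let $\lambda$ be the rank of the names in $H$.

**$B$ is a test.** If no name of $H$ occurs in $B$, there is nothing to show. Otherwise $g_0=q\le\operatorname{occ}_H(B)<g_m$. So $m\ge1$, and there is some $l\in X\setminus\{i\}$.

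Consider a prime formula with a non-idle argument $h\in H$. It is false in $\eta^\downarrow$, where $h$ holds $d$. If it were true in $\eta$, its argument $u$ at position $l$ would hold a vertex of type $l$ with $\eta(u)\sim_X\eta(h)$. Then $u\notin H$ by (H1), contradicting (H2). All other prime formulas have the same value in both states.

**$B$ is $y:=\varepsilon x.\,B_1;\,B_2$.** Set

$$a=\operatorname{occ}_y(B_2)\ge1,\qquad b=\operatorname{occ}_H(B_1),\qquad c=\operatorname{occ}_H(B_2).$$

Our assumption reads

$$ab+c<g_m.\tag{2}$$

Call an object $v$ *close* if $v\sim_X\eta(h)$ for some $h\in H$, and *far* otherwise. The object $d$ is far. By (H2), so are the objects of all names outside $H$.

By (H3), all ranks below $\lambda$ are at most $\lambda-2\delta_y$, and $\lambda\ge2\delta_y$. By (C2), the rank chosen for $y$ is a multiple of $\delta_y$. It is therefore a multiple of $2\delta_{y'}$ for every $y'$ assigned in $B_2$. Thus (H3) holds for all states used below.

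*Claim 1: A far object lies in $W_y(\eta)$ iff it lies in $W_y(\eta^\downarrow)$.*

*Proof of Claim 1:* If $v$ is far, then $\eta[x\mapsto(v,0)]$ is $(i,X)$-hidden for $B_1$. By (2) we have $b<g_m$, so the induction hypothesis applies. Q.e.d. (Claim 1)

*Claim 2: The object of $\operatorname{ch}_y(\eta^\downarrow)$ is far, and its rank is below $\lambda$.*

*Proof of Claim 2:* The rank is at most $\lambda-\delta_y$ by (C2). Suppose that the object $v$ satisfies $v\sim_X\eta(h)$ for some $h\in H$. By (H1), we have $v(X)\notin K_y^+$. Since $v$ is canonical in $\eta^\downarrow$, there is a name $u\notin H$ with $v\sim_X\eta(u)$. This contradicts (H2). Q.e.d. (Claim 2)

Assume first that $\operatorname{ch}_y(\eta)=\operatorname{ch}_y(\eta^\downarrow)$. By Claim 2, extending $\eta$ with this pair gives a state that is $(i,X)$-hidden for $B_2$, with the same set $H$. Since $c<g_m$, the induction hypothesis gives the result.

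From now on, assume that the two choices differ. Then $H$ meets $\operatorname{par}(y)$. So $b\ge1$, and $\downarrow$ commutes with restricting $\eta$ to $\operatorname{par}(y)$.

We must have $W_y(\eta^\downarrow)=\emptyset$. Otherwise the object of $\operatorname{ch}_y(\eta^\downarrow)$ would lie in that set, hence in $W_y(\eta)$ by Claims 1 and 2, and (S2) would return the same pair.

Therefore $\operatorname{ch}_y(\eta^\downarrow)=(d,0)$. By Claim 1, all elements of $W_y(\eta)$ are close. Since the choices differ, $\operatorname{ch}_y(\eta)$ comes from (S3), and its object is a close vertex $v$. Let $l\in X$ be the type of $v$, and let $\eta'=\eta[y\mapsto\operatorname{ch}_y(\eta)]$. We have to show

$$\operatorname{run}(B_2,\eta')=\operatorname{run}\bigl(B_2,\ \eta^\downarrow[y\mapsto(d,0)]\bigr).\tag{3}$$

*Claim 3: No name $u\notin H$ of $\eta$ satisfies $\eta(u)\sim_Xv$. Moreover, $v(Y)\notin K(B_2)$ whenever $l\in Y\subseteq X$.*

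*Proof of Claim 3:* The first part follows from (H2), because $v$ is close.

For the second part, recall that $v$ is canonical. If $v(Y)\in K_y^+$, we are done, since $K_y^+$ and $K(B_2)$ are disjoint. Otherwise $v\sim_Y\eta(u)$ for some name $u$. Then $v\sim_X\eta(u)$, so $u\in H$ by the first part. Hence $i\in Y$, and $v(Y)=\eta(u)(Y)\notin K(B)$ by (H1). Q.e.d. (Claim 3)

*Case 1: $l=i$.* The name $y$ receives the rank $\lambda$. By Claim 3, the state $\eta'$ is $(i,X)$-hidden for $B_2$, and its names of greatest rank are $H\cup\{y\}$. Their weight is $a+c\le ab+c<g_m$. The induction hypothesis gives (3).

*Case 2: $l\ne i$.* Then $m\ge1$. Write $g=g_{m-1}$, so that (2) becomes $ab+c<g(g+1)$.

The state $\eta[x\mapsto(v,0)]$ is $(i,X\setminus\{l\})$-hidden for $B_1$, because the type of $v$ is not in $X\setminus\{l\}$. If $b<g$, the induction hypothesis would give $v\in W_y(\eta^\downarrow)$, which is impossible. Hence $b\ge g$.

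*Case 2a: $a<b$.* Then $a<g$, since otherwise $ab\ge a(a+1)\ge g(g+1)$.

The name $y$ receives the rank $\lambda+\delta_y$ and is the only name of greatest rank in $\eta'$. This state is $(l,X\setminus\{i\})$-hidden for $B_2$. Indeed, (H1) follows from Claim 3. Condition (H2) holds for the names in $H$ because they have type $i$, and for the other names by Claim 3.

Since $a<g$, the induction hypothesis gives

$$\operatorname{run}(B_2,\eta')=\operatorname{run}(B_2,\eta[y\mapsto(d,0)]).$$

The state on the right is $(i,X)$-hidden for $B_2$, and $c<g_m$. A second application of the induction hypothesis gives (3).

*Case 2b: $a\ge b$.* Then $ab\ge g^2$, so $c<g$.

The name $y$ receives the rank $\lambda-\delta_y$, so $H$ remains the set of names of greatest rank in $\eta'$. This state is $(i,X\setminus\{l\})$-hidden for $B_2$, again because $v$ has type $l$. Since $c<g$, the induction hypothesis gives

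$$\operatorname{run}(B_2,\eta')=\operatorname{run}\bigl(B_2,\ \eta^\downarrow[y\mapsto(v,\lambda-\delta_y)]\bigr).$$

In the state on the right, $y$ alone has the greatest rank, and this rank is positive. By Claim 3, that state is $(l,X)$-hidden for $B_2$. Since $a\le ab<g_m$, a second application of the induction hypothesis gives (3). **Q.e.d. (Lemma 5.5)**

### Proof of Theorem 6.2

Rename the bound atoms of $\psi$ from the outside in. Use the same atom for two $\varepsilon$-terms iff, with their free atoms already renamed, they are equal up to renaming of bound atoms. The result is rectified and has the same profile. In it, terms that are equal up to renaming of bound atoms are identical.

By Corollary 2.5, it suffices to show that this formula is equivalent to $\varphi$ under every compatible valuation $f$ in every structure $\mathcal S$.

For an $\varepsilon$-term $e=\varepsilon x.\,A$, let $A^*$ be a first-order equivalent of $A^\circ$ as in Definition 6.1.

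*Claim: Under $f$, the truth value of $A$ is that of $A^*$ at the values of $x$ and of the parameters of $e$.*

*Proof of the Claim:* We use induction on $e$. Fix values for $x$ and for the free atoms of $e$.

Let $t_1,\ldots,t_r$ be the terms owned by $e$, with subterms first. Let $L$ consist of these terms, of $x$, and of the distinct terms that occur as parameters of $e$. The maximal terms of $A$ lie in $L$, and so do the parameters of each $t_j$. For $u\in L$, let $b_u$ be its value under $f$.

Let $\mathcal S'$ have the universe $D\times L$, where $D$ is the universe of $\mathcal S$, and let $\mathsf P$ depend only on first components. The projection to $\mathcal S$ preserves the truth values of first-order formulas without equality.

Associate the object $(b_u,u)$ with each $u\in L$. We construct a Hilbert valuation on $\mathcal S'$ with this property: the function for the matrix of $t_j$ maps the objects associated with the parameters of $t_j$ to $(b_{t_j},t_j)$.

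These prescriptions do not conflict. Two distinct terms $t_j$ differ in their matrices or in their lists of parameters, and distinct members of $L$ have distinct associated objects.

The prescriptions are also admissible. By the induction hypothesis and compatibility, $b_{t_j}$ satisfies the first-order equivalent of the scope of $t_j$ whenever some object does. By transparency, that first-order formula describes the scope in $\mathcal S'$ as well, whatever functions are chosen for the matrices with fewer binders. So we can define the functions by induction on the number of binders, respecting the prescriptions and choosing all other values admissibly.

Evaluate $A^\circ$ under this Hilbert valuation at the objects associated with $x$ and the parameters. By induction on $j$, the term corresponding to $t_j$ has the value $(b_{t_j},t_j)$. Hence $A^\circ$ has the truth value that $A$ has under $f$. By transparency, this is the truth value of $A^*$ in $\mathcal S'$, and therefore in $\mathcal S$. Q.e.d. (Claim)

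The same argument applies at the top level, with the closed $\varepsilon$-terms as $L$, with $\psi$ for $A$ and $A^\circ$, and with $\varphi$ for $A^*$. Here $L$ is not empty, since a formula without $\varepsilon$-terms would have a constant truth value. **Q.e.d. (Theorem 6.2)**

### Proof of Lemma 6.3

The condition of $z_{i,j}$ mentions only variables with a greater first index, and variables $z_{i,j'}$ with $j'<j$. So the dependencies are acyclic.

The argument list of $R_j$ in that condition has $O(n^2)$ symbols and is repeated $O(n)$ times. There are $O(n^2)$ conditions, which gives $O(n^5)$ symbols in total.

Let $\varphi_i(\bar v)$ be $\varphi$ without its first $i$ quantifiers. We show by downward induction on $i$ that $R_i(\bar v)$ is equivalent to $\varphi_i(\bar v)$. This is trivial for $i=n$.

For $i<n$ and $i\le j\le n$, let $\bar w_j$ be the first $j$ arguments of $\mathsf P$ in $R_i(\bar v)$. For $j>i$, the induction hypothesis and the condition of $z_{i,j}$ show that $\varphi_{j-1}(\bar w_{j-1})$ is equivalent to $\varphi_j(\bar w_j)$. Chaining these equivalences leads from $\varphi_i(\bar v)$ to $\mathsf P(\bar w_n)$, which is $R_i(\bar v)$. **Q.e.d. (Lemma 6.3)**
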